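\documentclass{amsart}
\usepackage{amssymb, amsmath, amsthm, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Price of Prediction Noise in Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much does prediction noise cost an online algorithm that uses its predictions as well as possible? We answer this question for the colored noise model of Chen, Agarwal, Wierman, Barman and Andrew with Gaussian innovations. Take the worst case over all convex switching costs and constraints on an $n$-dimensional state. For every correlation structure, the optimal competitive difference is then exactly half the energy of the best approximation of the noise filter by a linear system of order $n$. In particular, an exact lookahead of $w$ rounds limits the loss to $n\gamma^2/(2w)$ per round, where $\gamma^2$ is the top eigenvalue of the noise covariance. The constant is sharp, and the bound needs no controllability and no smoothness or size restriction on the switching cost. We give an algorithm that solves only two-stage problems, attains this lookahead bound, and is within a logarithmic factor of the minimax value for every correlation structure. Its cost has exponential tails. Averaging Fixed Horizon Control and its relatives can be worse by an unbounded factor.
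\end{abstract}

\maketitle

\section{Introduction}

An online algorithm that plans with predictions pays for their errors. This paper determines how much of that payment is unavoidable.

\textbf{Smoothed online optimization.} In each round an algorithm picks a state. It pays a hitting cost, which depends on an uncertain target, and a switching cost, which couples the new state to the old one. Capacity provisioning, load balancing and constrained control all take this form. Because of the coupling, a good decision depends on targets that have not yet been seen.

\textbf{Noisy predictions.} Chen, Agarwal, Wierman, Barman and Andrew \cite{chen15} proposed a model in which an adversary chooses the initial predictions and the errors are white noise passed through a causal filter. For an online LASSO problem, they bounded the expected excess cost of Averaging Fixed Horizon Control (AFHC) \cite{lin12} over the offline optimum. This excess is called the competitive difference. They asked whether other algorithms can do better, and whether the model can be extended to non-stationary noise.

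\textbf{A missing benchmark.} The available guarantees fall into three groups.
\begin{enumerate}[(i)]
\item \emph{Norm switching costs} \cite{chen15,chen16}. The bounds add a term that grows with the switching cost to a term determined by the error variance at each lead time.
\item \emph{Smooth switching costs} \cite{li20}. Distant errors are discounted exponentially, at a rate that vanishes as the condition number grows.
\item \emph{Predictive control} \cite{yu20,lin22}. Similar discounting follows from stabilizability or perturbation bounds, which need further regularity when constraints are present.
\end{enumerate}
All of these deteriorate as the coupling between rounds becomes stronger. They do not say whether the deterioration is necessary, or which features of a given noise model are costly for an optimal algorithm.

\textbf{Our contributions.} First, \emph{we find the minimax competitive difference exactly}. Let $F$ be the matrix that maps Gaussian innovations to prediction errors. Over all convex problems with an $n$-dimensional state and normalized hitting costs, the value is
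\[
\En(F)=\tfrac12\Big(\|F\|^2-\min_G\|F-G\|^2\Big).
\]
Here $\|\cdot\|$ is the Frobenius norm and $G$ ranges over causal, time-varying linear systems with $n$ states (Theorem \ref{thm:main}). Thus only the part of the noise that an $n$-state system can reproduce is costly, and linear-quadratic problems are the hardest convex problems. Stationarity is not needed, and the upper bound extends to nonlinear noise models (Theorem \ref{thm:upper}). For stationary noise, we give a singular value formula for $\En(F)$ up to absolute constants (Theorem \ref{thm:spectral}).

One consequence is a sharp $n/w$ law for lookahead that holds for every convex switching cost (Corollary \ref{cor:look}). Another is that error variances do not determine the price of noise. Two predictors with the same variance at every lead time can have prices $\Theta(T)$ and $\Theta(T^2)$ over $T$ rounds (Example \ref{ex:rs}).

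Second, \emph{we give an algorithm that needs no multistage planning}. Bisection Waypoint Control (BWC) is within a factor $1+\lceil\log_2T\rceil$ of $\En(F)$ for every $F$, and it attains the sharp lookahead bound (Theorem \ref{thm:bwc}). Its excess cost has exponential tails (Theorem \ref{thm:conc}). In contrast, algorithms that treat predictions as exact can lose the full noise energy $\frac12\|F\|^2$. AFHC is suboptimal by an unbounded factor even on the scalar online LASSO (Theorem \ref{thm:limits}).

\section{Online Convex Optimization with General Switching Costs}

\subsection{Problem Formulation}

In round $t=1,\dots,T$ the algorithm chooses $z_t=(u_t,x_t)$, consisting of an output $u_t\in\R^m$ and a state $x_t\in\R^n$, where $n\ge1$ and $x_0=0$. Given targets $y_t\in\R^m$, it pays
\begin{equation}\label{eq:cost}
\sum_{t=1}^T c_t(u_t,y_t)+d_t(x_{t-1},u_t,x_t).
\end{equation}
We make two assumptions.
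\begin{enumerate}
\item[(A1)] Each $d_t$ is convex and lower semicontinuous with values in $[0,\infty]$, and some trajectory has finite cost.
\item[(A2)] Each $c_t$ is nonnegative and $C^2$ with bounded Hessian, and everywhere
\[
\|(\nabla^2_{yu}c_t)\,v\|^2\le v^\top(\nabla^2_{uu}c_t)\,v\qquad\text{for all }v\in\R^m.
\]
\end{enumerate}

The main example of (A2) is the \emph{least squares} cost $c_t=\frac12\|y_t-u_t\|^2$. The online LASSO of \cite{chen15} combines it with $d_t=\beta\|x_t-x_{t-1}\|_1$ and the constraint $u_t=Kx_t$. Infinite values of $d_t$ also encode linear dynamics, ramp limits and budgets.

Assumption (A2) fixes a scale. If it holds with a factor $\kappa$ on the right, then dividing all costs by $\kappa$ shows that our upper bounds hold when multiplied by $\kappa$. One can take $\kappa=h^2/\mu$ if $c_t$ is $\mu$-strongly convex in $u$ and $\nabla_uc_t$ is $h$-Lipschitz in $y$, as in \cite{li20}. One can take $\kappa=\ell$ if $c_t$ is a convex $\ell$-smooth function of $u-y$, so strong convexity is not required.

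We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|A\|_{(n)}^2$ for the sum of the $n$ largest squared singular values of $A$. By the Eckart--Young theorem,
\begin{equation}\label{eq:ey}
\|A\|_{(n)}^2=\max_{\rank X\le n}\big(2\ip AX-\|X\|^2\big).
\end{equation}
Hence $\|A\|_{(n)}=\max\{\ip AX:\rank X\le n,\ \|X\|\le1\}$. This is a norm, and multiplying $A$ by a contraction does not increase it.

\subsection{Performance Metrics}

An \emph{instance} $\mathcal I$ consists of the functions $c_t,d_t$ and initial predictions $\hat y$ of the targets. The algorithm knows the instance and the noise model. Let $\cost(OPT)$ be the infimum of \eqref{eq:cost} for the realized targets.

\begin{definition}
The \textbf{competitive difference} of an online algorithm on $\mathcal I$ is $\ex[\cost(ALG)-\cost(OPT)]$. The \textbf{price of noise} $\Delta(\mathcal I)$ is its infimum over all online algorithms, deterministic or randomized.
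\end{definition}

\subsection{Background}

The closest work is \cite{chen15}. Besides analyzing AFHC, it shows that the open loop algorithm $OPEN$, which plans once using $\hat y$, loses at most half the total squared error. Its lower bound on online cost involves only one-step errors. Committed Horizon Control (CHC) \cite{chen16} interpolates between AFHC and Receding Horizon Control (RHC). For smooth switching costs, Li and Li \cite{li20} give upper and lower bounds with different decay rates.

In stochastic programming, $\Delta$ is the expected value of perfect information \cite{avriel,dempster}. Davis and Burstein \cite{davis} study it for controlled diffusions. We know of no earlier bound on it in terms of the state dimension that is uniform over convex couplings.

Several of our ingredients are classical. Gaussian interpolation underlies the semigroup proof of the Poincar\'e inequality \cite{bgl}. Our hard instances are time-varying relatives of the non-minimum phase tracking problems of \cite{qiu}. The notion of order comes from realization theory \cite{dewilde}, and the dyadic decomposition in Theorem \ref{thm:spectral} follows a standard pattern for Hankel operators \cite{peller}. Charging each decision against an offline relaxation is the usual analysis of anticipatory algorithms \cite{mercier}.

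\section{Modeling Prediction Error}\label{sec:model}

\subsection{The Prediction Model}

Let $e_1,\dots,e_T\in\R^q$ be independent innovations with mean zero and identity covariance. \emph{They are Gaussian unless we say otherwise.} The prediction $y_{t|\tau}$ of $y_t$ after round $\tau$ satisfies
\[
y_t=y_{t|\tau}+\sum_{s=\tau+1}^tF_{ts}e_s,\qquad y_{t|0}=\hat y_t .
\]
Thus $y=\hat y+Fe$, where $F$ is block lower triangular. In round $t$ the algorithm knows $e_1,\dots,e_{t-1}$.

The model of \cite{chen15} is the stationary case $F_{ts}=f(t-s)$, after absorbing their noise covariance into $f$. There $f(0)$ is invertible, so the innovations can be read off from the targets. We also allow $f(0)=0$.

We index blocks by rounds. The $s$th block column of $F$ is $F_s$. The submatrix with rows and columns in an interval $I$ is $F_{II}$, and the one with rows after $b$ and columns up to $b$ is $F_{>b,\le b}$. Throughout, $\gamma=\|F\|_\op$.

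\begin{definition}
The \textbf{order} of a block lower triangular matrix $G$ is $\max_b\rank G_{>b,\le b}$. We set
\begin{equation}\label{eq:En}
\En(F)=\max_{\operatorname{order}(G)\le n}\Big(\ip FG-\tfrac12\|G\|^2\Big).
\end{equation}
\end{definition}

The matrices of order at most $n$ are the input-output maps of time-varying linear systems with $n$ states \cite{dewilde}. They form a closed cone, so the maximum is attained at a nearest point $G$ to $F$ and equals $\frac12\|G\|^2$. Finding $G$ is the time-varying form of $H_2$ model reduction \cite{gab}.

Order does not involve the diagonal blocks. So if $F^\circ$ is the strictly lower part of $F$, then
\begin{equation}\label{eq:diag}
\En(F)=\tfrac12\sum_t\|F_{tt}\|^2+\En(F^\circ).
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item For any family of disjoint intervals, $\frac12\sum_I\|F_{II}\|_{(n)}^2\le\En(F)$.
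\item If $B$ is block diagonal, then $\En(FB)\le\|B\|_\op^2\,\En(F)$.
\item If $F_{ts}=0$ whenever $t-s<w$, where $w\ge1$, then
$\En(F)\le\frac12n\gamma^2(\lceil T/w\rceil-1)$.
Equality holds if $F_{ts}=\gamma I_m\mathbf 1\{t-s=w\}$, $n\le mw$ and $w$ divides $T$.
\end{enumerate}
\end{lemma}

For stationary noise, $\En$ is determined by the $n$ strongest modes across all time scales. For $L=1,2,4,\dots$, define the block Hankel matrix $\Gamma_L=[f(L+i+j)]_{0\le i,j<2L}$. Let
\[
\Lambda_n(f)=\sup\Big\{\sum_L\frac{\|\Gamma_L\|^2_{(n_L)}}{L}\ :\ n_L\in\{0,1,\dots\},\ \sum_Ln_L\le n\Big\}.
\]

\begin{theorem}\label{thm:spectral}
If $F_{ts}=f(t-s)$, then $\mathcal R_n(f)=\lim_T\En(F)/T=\sup_T\En(F)/T$ exists in $[0,\infty]$, and
\[
\tfrac1{30}\Lambda_n(f)\le\mathcal R_n(f)-\tfrac12\|f(0)\|^2\le425\,\Lambda_n(f).
\]
\end{theorem}

Both results are proven in Appendix \ref{app:model}.

\subsection{Examples}

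\begin{example}[Exact lookahead]
Suppose the targets are jointly Gaussian and nondegenerate, and the algorithm has seen $y_1,\dots,y_{t+w-1}$ in round $t$. Condition on the first $w$ targets and take a Cholesky factor of the remaining covariance. This gives an $F$ as in Lemma \ref{lem:basic}(c), with $\gamma^2$ at most the top eigenvalue of the covariance of $y$.
\end{example}

\begin{example}[Kalman filter]\label{ex:kalman}
For a Kalman predictor with $r$ hidden states, $F$ has order at most $r$. If $r\le n$, then $\En(F)=\frac12\|F\|^2$, and all of the noise is costly in the worst case.
\end{example}

\begin{example}[Long memory]
For $f(k)=(k+1)^{-1/2}$ we have $\|\Gamma_L\|_\op^2\le4L$. Thus $\En(F)=O(nT)$, although $\|F\|^2=\Theta(T\log T)$.
\end{example}

\begin{example}[Equal variances]\label{ex:rs}
For random walk errors, $f\equiv1$, the matrix $F$ has order one, so $\En(F)=T(T+1)/4$. Now let $f(k)=\pm1$ be the Rudin--Shapiro sequence, which satisfies $|\sum_{k<N}f(k)e^{ik\omega}|\le5\sqrt N$ for all $N$ and $\omega$ \cite{rudin}. Then $\|\Gamma_L\|_\op^2\le125L$, so $\En(F)=\Theta(T)$ for fixed $n$. In both cases the $k$-step error has variance exactly $k$.
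\end{example}

\section{Bisection Waypoint Control}

Receding and fixed horizon algorithms decide their states in chronological order. BWC decides them in bisection order, so each round lies in only a few planning intervals.

Fix a binary tree of integer intervals. Its root is $(0,T]$, each internal node $I=(l,r]$ splits into $(l,b]$ and $(b,r]$, and its leaves are single rounds. Let $\Phi_I(x,y)$ be the least cost of the rounds in $I$, given $x_b=x$ and the endpoints $x_l$ and $x_r$. The right endpoint is left free when $r=T$.

\begin{algorithm}[Bisection Waypoint Control]
At the start of round $l+1$, process the nodes $I=(l,r]$ from largest to smallest.
\begin{enumerate}[(i)]
\item If $I$ is internal, commit to the waypoint
\[
x_b=\arg\min_x\ \ex[\Phi_I(x,y)\mid e_1,\dots,e_l].
\]
\item If $I$ is the leaf $\{l+1\}$, choose $u_{l+1}$, and also $x_T$ in the last round, to minimize the conditional expected cost of that round.
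\end{enumerate}
\end{algorithm}

The endpoints of each node are fixed by its ancestors. Feasibility does not depend on $y$, so each waypoint leaves both subintervals feasible. Step (i) is a two-stage stochastic convex program with $n$ first-stage variables. It involves no nested conditional expectations, but it does use predictions for all of $I$.

To make the minimizers exist and be unique, statements about BWC assume that $d_t-\varepsilon\|z_t\|^2$ satisfies (A1) for some $\varepsilon>0$. The bounds do not depend on $\varepsilon$. On any other instance, one runs BWC after adding $\varepsilon\|z_t\|^2$ to $d_t$. This adds $o(1)$ to the guarantee in expectation as $\varepsilon\to0$, as shown in the proof of Lemma \ref{lem:smooth}.

\section{Average-case Analysis}\label{sec:avg}

Our main result identifies the worst-case price of noise.

\begin{theorem}\label{thm:main}
For every block lower triangular $F$ and every $n$,
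\[
\max_{\mathcal I}\Delta(\mathcal I)=\En(F),
\]
where $\mathcal I$ ranges over all instances with state dimension $n$. The maximum is attained with least squares hitting costs and with each $d_t$ equal to $0$ on a linear subspace and $\infty$ off it. On that instance, the lower bound holds for every distribution of the innovations.
\end{theorem}

The extremal instance separates the output from the state. Up to a constant, the value is unchanged in the usual smoothed setting, where the two coincide.

\begin{theorem}\label{thm:soco}
Let $m=n$. Consider instances with cost $\sum_t\frac12\|y_t-x_t\|^2+d_t(x_{t-1},x_t)$, where each $d_t$ is a nonnegative quadratic form. Over these instances, $\En(F)/17\le\sup_{\mathcal I}\Delta(\mathcal I)\le\En(F)$.
\end{theorem}

The upper bound in Theorem \ref{thm:main} concerns the optimal online policy, which requires dynamic programming over histories. BWC comes close to the same bound.

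\begin{theorem}\label{thm:bwc}
The competitive difference of BWC is at most
\begin{equation}\label{eq:M}
M=\tfrac12\sum_t\|F_{tt}\|^2+\tfrac12\sum_{I\ \mathrm{internal}}\|F_{II}\|_{(n)}^2 .
\end{equation}
For a balanced tree, $M\le(1+\lceil\log_2T\rceil)\,\En(F)$.
\end{theorem}

\begin{corollary}\label{cor:look}
Suppose $F_{ts}=0$ whenever $t-s<w$. With a suitable tree, BWC has competitive difference at most
\[
\tfrac12n\gamma^2(\lceil T/w\rceil-1)\le\frac{n\gamma^2T}{2w}.
\]
If $n\le mw$ and $w$ divides $T$, no algorithm guarantees less than the left side for all such $F$ and all instances.
\end{corollary}

\begin{proof}
Use a tree that first cuts the horizon into $\lceil T/w\rceil$ intervals of length at most $w$. Only the $\lceil T/w\rceil-1$ nodes above them can have $F_{II}\ne0$, and each contributes at most $n\gamma^2/2$. The lower bound follows from Theorem \ref{thm:main} and Lemma \ref{lem:basic}(c).
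\end{proof}

Call an algorithm \emph{certainty equivalent} if its first state is an average of first states of trajectories that minimize the predicted cost over initial windows. $OPEN$, RHC, AFHC and CHC are of this type. The next theorem shows that the results above cannot be obtained from such algorithms, or from an analysis that uses only second moments.

\begin{theorem}\label{thm:limits}
Let the hitting costs be least squares.
\begin{enumerate}[(a)]
\item Every certainty equivalent algorithm has worst-case competitive difference at least $\frac12\|F\|^2$.
\item The supremum of $\Delta(\mathcal I)$ over instances and over all innovation distributions with mean zero and identity covariance is $\frac12\|F\|^2$.
\item Consider the scalar online LASSO with $K=1$, $f(k)=\mathbf 1\{k=w\}$ and $\beta\ge w\ge1$. For every window length, the competitive difference of AFHC has supremum over $\hat y$ at least $(T-w-1)/4$. In contrast, $\Delta(\mathcal I)\le T/(2w)$ for all $\hat y$.
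\end{enumerate}
\end{theorem}

Part (b) lets the distribution depend on the horizon. For a fixed distribution, lookahead still helps uniformly over switching costs.

\begin{corollary}\label{cor:law}
Let the hitting costs be least squares and the innovations i.i.d., but not necessarily Gaussian. Let $g$ be standard Gaussian, and let $\varphi$ be $C^1$ and $\lambda$-Lipschitz with $\ex\varphi(g)=0$. If some coupling has $\ex\|e_1-\varphi(g)\|^2\le\delta^2$, then
\[
\sqrt{\Delta(\mathcal I)}\le\lambda\sqrt{\En(F)}+\delta\|F\|/\sqrt2 .
\]
In particular, fix $n$, $\gamma$ and the distribution. With exact lookahead $w$, we have $\Delta(\mathcal I)/T\to0$ as $w\to\infty$, uniformly in $\mathcal I$, $F$ and $T$.
\end{corollary}

We now prove Theorem \ref{thm:main}. The lemmas below and the other results of this section are proven in Appendix \ref{app:avg}.

\subsection*{Proof of Theorem \ref{thm:main}}

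We prove the upper bound for nonlinear noise models, since this takes no extra work.

\begin{theorem}\label{thm:upper}
Let $y=Y(e)$, where $Y$ is $C^1$ with bounded Jacobian $Y'$ and $Y_t$ depends only on $e_1,\dots,e_t$. Then $\Delta(\mathcal I)\le\ex\,\En(Y'(e))$.
\end{theorem}

Call an instance \emph{regular} if, for some $\varepsilon>0$, each $d_t-\varepsilon\|z_t\|^2$ is nonnegative, convex and $C^2$ with bounded Hessian.

\begin{lemma}\label{lem:smooth}
It suffices to prove Theorem \ref{thm:upper} for regular instances.
\end{lemma}

We interpolate between the offline and online problems. Let $g,g'$ be independent standard Gaussian vectors, and for $\theta\in[0,1]$ put
\begin{equation}\label{eq:interp}
a=\sqrt{1-\theta}\,g',\qquad e=a+\sqrt\theta\,g .
\end{equation}
The algorithm receives the \emph{hint} $a$ before round 1 and then observes $e$ as usual. Let $z(a,e,\theta)$ be its optimal trajectory. This is the offline optimum at $\theta=0$ and the online optimum at $\theta=1$.

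The central object is $\zeta^i=\partial z/\partial a_i$, where $i$ ranges over the $qT$ scalar coordinates and \emph{$e$ is held fixed}. It is the response to a false alarm: the hint changes but the realized noise does not. Once an innovation has been observed, its hint is obsolete. A false alarm can then affect the future only through the state, which has dimension $n$.

\begin{lemma}\label{lem:rank}
On a regular instance, $z$ is a $C^1$ function of $(a,e,\sqrt\theta)$ with bounded derivative. For every $b$, the matrix $\partial u_{>b}/\partial a_{\le b}$ has rank at most $n$.
\end{lemma}

False alarms account for the whole price of noise. Write $C(z,e)$ for the cost \eqref{eq:cost} with $y=Y(e)$, and $H=\nabla^2_{zz}C$.

\begin{lemma}\label{lem:identity}
On a regular instance, with derivatives of $C$ evaluated along $z(a,e,\theta)$,
\[
\Delta(\mathcal I)=\frac12\int_0^1\sum_i\ex\ip{H\zeta^i}{\zeta^i}\,d\theta .
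\]
Moreover, $\ex\ip{H\zeta^i}{\zeta^i}=-\ex\ip{\partial_{e_i}\nabla_zC}{\zeta^i}$ for each $i$ and each $\theta\in(0,1)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Define a random block lower triangular matrix by
\[
G_{ts}=-(\nabla^2_{yu}c_t)\,\frac{\partial u_t}{\partial a_s}\qquad(t\ge s).
\]
By Lemma \ref{lem:rank}, $G$ has order at most $n$ on every sample path. Since $Y'$ is block lower triangular, $-\sum_i\ip{\partial_{e_i}\nabla_zC}{\zeta^i}=\ip{Y'}{G}$. By (A2) and convexity of $d_t$, we have $\sum_i\ip{H\zeta^i}{\zeta^i}\ge\|G\|^2$. The two parts of Lemma \ref{lem:identity} now give
\begin{align*}
\Delta(\mathcal I)
&=\int_0^1\ex\sum_i\Big[-\ip{\partial_{e_i}\nabla_zC}{\zeta^i}-\tfrac12\ip{H\zeta^i}{\zeta^i}\Big]d\theta\\
&\le\int_0^1\ex\Big[\ip{Y'}G-\tfrac12\|G\|^2\Big]d\theta\ \le\ \ex\,\En(Y'(e)).
\end{align*}
The last step uses \eqref{eq:En} and the fact that $e$ is standard Gaussian for every $\theta$.
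\end{proof}

It remains to prove the lower bound. We build an instance in which the state is a promise about $n$ linear functions of the future outputs.

Let $G$ attain \eqref{eq:En}. We regard a vector indexed by a set of rounds as an element of $\R^{mT}$ by padding it with zeros. Let $\mathcal O_b$ be the column space of $G_{>b,\le b}$, with $\mathcal O_0=\mathcal O_T=\{0\}$. Let $\mathcal N_b$ be the orthogonal sum of $\mathcal O_b$ and the vectors supported on round $b$. Then $\mathcal N_b$ contains $\mathcal O_{b-1}$ and the columns of $G_b$. Write $P_b$ and $\Pi_b$ for the orthogonal projections onto $\mathcal O_b$ and $\mathcal N_b$.

Since $\dim\mathcal O_b\le n$, we may identify $\mathcal O_b$ with a subspace of the state space. Use least squares hitting costs, and let $d_b$ be $0$ if
\[
x_b\in\mathcal O_b\quad\text{and}\quad x_{b-1}=P_{b-1}(u_b+x_b),
\]
and $\infty$ otherwise. If $x_b=P_bu$, then $u_b+x_b=\Pi_bu$, and the second constraint reads $x_{b-1}=P_{b-1}u$. By backward induction from $x_T=0$, a trajectory is feasible exactly when $x_b=P_bu$ for all $b$. In particular $u=y$ is feasible offline, so $\cost(OPT)=0$.

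Consider an online algorithm with finite expected cost. The vector $\Pi_bu=u_b+x_b$ is chosen before $e_b$ is revealed. Hence $R_b=\ex[ue_b^\top]$ satisfies $\Pi_bR_b=0$. The coordinates of $e$ are orthonormal in $L^2$, so Bessel's inequality gives
\begin{align*}
\tfrac12\ex\|y-u\|^2&\ge\tfrac12\sum_b\|F_b-R_b\|^2\ge\tfrac12\sum_b\|\Pi_bF_b\|^2\\
&\ge\sum_b\Big(\ip{F_b}{G_b}-\tfrac12\|G_b\|^2\Big)=\En(F).
\end{align*}
Together with Theorem \ref{thm:upper} for $Y(e)=\hat y+Fe$, this proves Theorem \ref{thm:main}. \qed

\section{Concentration Bounds}\label{sec:conc}

The guarantee for BWC also holds with high probability. The deviation term depends on neither the switching cost nor the dimension.

\begin{theorem}\label{thm:conc}
Let the hitting costs be least squares, let the tree have $N$ levels, and let $M$ be as in \eqref{eq:M}. For every $s>0$,
\[
\mathbb P\Big(\cost(BWC)-\cost(OPT)>\big(\sqrt M+\gamma\sqrt{Ns}\big)^2\Big)\le e^{-s}.
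\]
\end{theorem}

\subsection*{Proof of Theorem \ref{thm:conc}}

We use two lemmas. The first is proven in Appendix \ref{app:conc}.

\begin{lemma}\label{lem:lip}
With least squares hitting costs, let $r(z,y)$ be the cost of a feasible trajectory $z$ minus the offline optimal cost for targets $y$. Then $y\mapsto\sqrt{2r(z,y)}$ is $1$-Lipschitz.
\end{lemma}

\begin{lemma}[\cite{ams}]\label{lem:ams}
If $Z$ is a $1$-Lipschitz function of a standard Gaussian vector and $0\le\lambda<1/2$, then $\ex e^{\lambda Z^2}\le\exp\big(\lambda\,\ex Z^2/(1-2\lambda)\big)$.
\end{lemma}

We may assume $M>0$. The proof of Theorem \ref{thm:bwc} writes $R=\cost(BWC)-\cost(OPT)$ as a sum of node losses $\ell_I\ge0$. For $I=(l,r]$, the loss $\ell_I$ depends only on $e_{\le r}$. It satisfies $\ex[\ell_I\mid e_{\le l}]\le M_I$, where $M_I$ is the term for $I$ in \eqref{eq:M}.

Given $e_{\le l}$, the loss $\ell_I$ is the infimum of the excess cost on $I$ over a fixed set of trajectories. By Lemma \ref{lem:lip}, $\sqrt{2\ell_I}$ is therefore $\gamma$-Lipschitz in $e_I$. Lemma \ref{lem:ams} gives
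\[
\ex[e^{\lambda\ell_I}\mid e_{\le l}]\le\exp\frac{\lambda M_I}{1-\lambda\gamma^2},\qquad0\le\lambda<\gamma^{-2}.
\]
The intervals on one level are disjoint, so these bounds multiply under successive conditioning. H\"older's inequality across the $N$ levels then yields
\[
\ex e^{\lambda R}\le\exp\frac{\lambda M}{1-N\lambda\gamma^2},\qquad0\le\lambda<\frac1{N\gamma^2}.
\]
Apply Markov's inequality at $h=(\sqrt M+\gamma\sqrt{Ns})^2$ with $\lambda=(1-\sqrt{M/h})/(N\gamma^2)$. \qed

\section{Concluding Remarks}

In the worst case over convex problems, Gaussian prediction noise costs exactly half the energy of its best $n$-state approximation. Error variances can overstate this cost by an unbounded factor, provided the algorithm plans against the distribution of the errors.

Several questions remain. The value is a worst case over switching costs. For a particular mild switching cost and low order noise, as in Example \ref{ex:kalman}, the bounds of \cite{chen15,li20} can be smaller. Lemma \ref{lem:identity} is exact on each regular instance and may help to combine the two kinds of bound. We do not know whether an algorithm as simple as BWC can avoid the logarithm in Theorem \ref{thm:bwc}. Finally, we have not determined the sharp rates for discrete innovations.

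\begin{thebibliography}{99}
\bibitem{ams} S.~Aida, T.~Masuda, and I.~Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. \emph{J. Funct. Anal.}, 126:83--101, 1994.
\bibitem{avriel} M.~Avriel and A.~C. Williams. The value of information and stochastic programming. \emph{Oper. Res.}, 18:947--954, 1970.
\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{chen15} N.~Chen, A.~Agarwal, A.~Wierman, S.~Barman, and L.~L.~H. Andrew. Online convex optimization using predictions. In \emph{ACM SIGMETRICS}, 2015. arXiv:1504.06681.
\bibitem{chen16} N.~Chen, J.~Comden, Z.~Liu, A.~Gandhi, and A.~Wierman. Using predictions in online optimization: Looking forward with an eye on the past. In \emph{ACM SIGMETRICS}, 2016.
\bibitem{davis} M.~H.~A. Davis and G.~Burstein. A deterministic approach to stochastic optimal control with application to anticipative control. \emph{Stochastics Stochastics Rep.}, 40, 1992.
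\bibitem{dempster} M.~A.~H. Dempster. The expected value of perfect information in the optimal evolution of stochastic systems. In \emph{Stochastic Differential Systems}, pages 25--40. Springer, 1981.
\bibitem{dewilde} P.~Dewilde and A.-J. van der Veen. \emph{Time-Varying Systems and Computations}. Kluwer, 1998.
\bibitem{gab} S.~Gugercin, A.~C. Antoulas, and C.~Beattie. $H_2$ model reduction for large-scale linear dynamical systems. \emph{SIAM J. Matrix Anal. Appl.}, 30, 2008.
\bibitem{li20} Y.~Li and N.~Li. Leveraging predictions in smoothed online convex optimization via gradient-based algorithms. In \emph{NeurIPS}, 2020. arXiv:2011.12539.
\bibitem{lin12} M.~Lin, Z.~Liu, A.~Wierman, and L.~L.~H. Andrew. Online algorithms for geographical load balancing. In \emph{IGCC}, 2012.
\bibitem{lin22} Y.~Lin, Y.~Hu, G.~Qu, T.~Li, and A.~Wierman. Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity. In \emph{NeurIPS}, 2022. arXiv:2210.12312.
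\bibitem{mercier} L.~Mercier and P.~Van Hentenryck. Performance analysis of online anticipatory algorithms for large multistage stochastic integer programs. In \emph{IJCAI}, 2007.
\bibitem{peller} V.~V. Peller. \emph{Hankel Operators and Their Applications}. Springer, 2003.
\bibitem{qiu} L.~Qiu and E.~J. Davison. Performance limitations of non-minimum phase systems in the servomechanism problem. \emph{Automatica}, 29, 1993.
\bibitem{rudin} W.~Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.}, 10:855--859, 1959.
\bibitem{yu20} C.~Yu, G.~Shi, S.-J. Chung, Y.~Yue, and A.~Wierman. The power of predictions in online control. In \emph{NeurIPS}, 2020. arXiv:2006.07569.
\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:model}}\label{app:model}

\subsection{Proof of Lemma \ref{lem:basic}}

(a) Let $X_I$ attain \eqref{eq:ey} for $F_{II}$. Place these matrices along the diagonal and let $G$ be the block lower triangular part. The nonzero entries of $G_{>b,\le b}$ lie in a submatrix of a single $X_I$, so $G$ has order at most $n$. Also $\ip FG=\sum_I\ip{F_{II}}{X_I}$ and $\|G\|^2\le\sum_I\|X_I\|^2$.

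(b) Optimizing the scale of $G$ shows that $\sqrt{2\En(F)}$ is the maximum of $\ip FG$ over $G$ of order at most $n$ with $\|G\|\le1$. Now $\ip{FB}G=\ip F{GB^\top}$, and $GB^\top$ has order at most $n$ and norm at most $\|B\|_\op$.

(c) The nonzero columns of $F$ lie in the groups of rounds $(b-w,b]$, where $b=jw$ and $1\le j<\lceil T/w\rceil$. The columns in group $(b-w,b]$ are supported on rows after $b$. On those rows and columns, $G$ has rank at most $n$. By \eqref{eq:ey}, each group contributes at most $n\gamma^2/2$ to \eqref{eq:En}, and the other entries of $G$ contribute at most zero.

For equality, select $n$ of the $mw$ scalar columns in rounds $1,\dots,w$, and repeat the selection with period $w$. Let $G$ keep only these columns of $F$. Only columns in the $w$ rounds $(b-w,b]$ meet $G_{>b,\le b}$, so $G$ has order at most $n$. It has $n(T/w-1)$ entries equal to $\gamma$. \qed

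\subsection{Proof of Theorem \ref{thm:spectral}}

Placing two matrices of order at most $n$ along the diagonal preserves that bound on the order. So $\En(F)$ is superadditive in $T$, and Fekete's lemma gives the limit. By \eqref{eq:diag} we may assume $f(0)=0$.

\emph{Lower bound.} Fix $(n_L)$ with $\sum_Ln_L\le n$. Keep only the residue class of $\log_2L$ modulo 3 that contributes most to $\sum_L\|\Gamma_L\|_{(n_L)}^2/L$. For each kept $L$, take $\lfloor T/(5L)\rfloor$ disjoint windows of length $5L$. Within a window, rows $3L+i$ and columns $2L-j$ of $F$, for $0\le i,j<2L$, form $\Gamma_L$. Put its best rank $n_L$ approximation in the same positions of $G$.

Scale $L$ uses only lags in $[L,5L)$, so different scales occupy disjoint entries. At each scale, at most one window meets $G_{>b,\le b}$. Hence $G$ has order at most $n$, and
\[
\En(F)\ge\frac12\sum_{L\text{ kept}}\Big\lfloor\frac T{5L}\Big\rfloor\|\Gamma_L\|^2_{(n_L)} .
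\]
Divide by $T$ and let $T\to\infty$.

\emph{Upper bound.} Let $G$ have order at most $n$. For $1\le i,j\le T$ and $1\le b<T$, put
\[
W_{ij}=\frac{(ij)^{1/4}f(i+j-1)}{i+j-1},\qquad X^b_{ij}=(ij)^{-1/4}G_{b+i,\,b+1-j},
\]
where blocks outside the horizon are zero. Each $X^b$ has rank at most $n$. A pair $s<t$ occurs for exactly $t-s$ values of $b$, so $\ip FG=\sum_b\ip W{X^b}$. By convexity of the integrand,
\[
\sum_{i=1}^k\frac1{\sqrt{i(k+1-i)}}\le\int_0^{k+1}\frac{dx}{\sqrt{x(k+1-x)}}=\pi,
\]
so $\sum_b\|X^b\|^2\le\pi\|G\|^2$. Therefore $\ip FG\le\sqrt{\pi T}\,\|W\|_{(n)}\|G\|$, and
\begin{equation}\label{eq:W}
\En(F)\le\tfrac\pi2\,T\,\|W\|_{(n)}^2 .
\end{equation}

Split $W$ into pieces $2^p\le i<2^{p+1}$, $2^{p'}\le j<2^{p'+1}$, and let $L=2^{\max(p,p')}$. On such a piece, $i+j-1=L+i'+j'$, where $i',j'\in[0,2L)$ are shifts of $i$ and $j$. Moreover,
\[
(ij)^{1/4}\le\sqrt{2L}\,2^{-|p-p'|/4},\qquad
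\frac1{L+i'+j'}=\frac1L\int_0^\infty e^{-xi'/L}e^{-xj'/L}e^{-x}\,dx .
\]
So the piece is $\sqrt2\,2^{-|p-p'|/4}$ times an average of matrices $A(L^{-1/2}\Gamma_L)B$, where $A$ and $B$ are contractions. Pieces with the same difference $p-p'=k$ have disjoint rows, disjoint columns and distinct $L$. Their sum thus has $\|\cdot\|_{(n)}$ norm at most $2^{-|k|/4}\sqrt{2\Lambda_n(f)}$. Since $\sum_{k\in\mathbb Z}2^{-|k|/4}<11.6$, we get $\|W\|_{(n)}^2\le270\Lambda_n(f)$. Substitute this into \eqref{eq:W}. \qed

\section{Proofs for Section \ref{sec:avg}}\label{app:avg}

Call a random trajectory \emph{adapted} if $z_t$ depends only on $e_{<t}$. By conditioning on the random seed, the optimal online cost is the infimum of $\ex C$ over adapted trajectories.

\subsection{Proof of Lemma \ref{lem:smooth}}

First add $\varepsilon\|z\|^2$ to the cost. This does not decrease the online value. As $\varepsilon\downarrow0$, the offline value decreases pointwise to the original one. Its expectation converges too, by domination with the cost of a fixed feasible trajectory. So we may fix $\varepsilon>0$ and keep this extra term.

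Next replace $d_t$ by its Moreau envelope $d_t^k(p)=\min_{p'}[d_t(p')+k\|p-p'\|^2]$. This is nonnegative and convex, has a $2k$-Lipschitz gradient, and increases to $d_t$ as $k\to\infty$. The offline value can only decrease, so it suffices to show that the online values converge to the original online value.

Let $J^k$ and $J$ be the expected costs with $d_t^k$ and $d_t$, on the Hilbert space of square integrable adapted trajectories. Each $J^k$ is continuous and strongly convex, so it has a minimizer $z^k$. The values $j_k=J^k(z^k)$ increase to some $j\le\inf J<\infty$. For $k'>k$,
\[
\varepsilon\,\ex\|z^{k'}-z^k\|^2\le J^k(z^{k'})-j_k\le j_{k'}-j_k .
\]
Hence $z^k$ converges to some $z$, and $J^k(z)=\lim_{k'}J^k(z^{k'})\le j$ for each $k$. Monotone convergence gives $J(z)\le j$, so $j=\inf J$.

Finally, convolve $d_t^k$ with a smooth symmetric density supported in a ball of radius $\delta$. This changes it by at most $k\delta^2$ everywhere and makes the instance regular. The bound in Theorem \ref{thm:upper} does not depend on $\delta$, $k$ or $\varepsilon$, so it passes to the limit. \qed

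\subsection{Proof of Lemma \ref{lem:rank}}

Put $\rho=\sqrt\theta$, and allow any real $\rho$. The optimal policy is given by dynamic programming. Set $V_T=0$ and
\begin{multline*}
V_{t-1}(x;e_{<t},a_{\ge t},\rho)=\min_{z_t}\Big\{d_t(x,u_t,x_t)\\
+\ex_{g_t}\big[c_t(u_t,Y_t(e_{\le t}))+V_t(x_t;e_{\le t},a_{>t},\rho)\big]\Big\},
\end{multline*}
where $e_t=a_t+\rho g_t$ inside the expectation. We show by backward induction that $V_t$ is continuous, has at most quadratic growth, and is convex in $x$, and that $\nabla_xV_t$ is $C^1$ in all variables with bounded derivative.

Suppose this holds for $V_t$. Then the gradient in $z_t$ of the expression in braces is $C^1$ in all variables with bounded derivative. Its Hessian in $z_t$ is at least $2\varepsilon I$. By the implicit function theorem, the minimizer $\pi_t(x;e_{<t},a_{\ge t},\rho)$ is $C^1$ with bounded derivative. So is $\nabla_xV_{t-1}=\nabla_xd_t(x,\pi_t)$. Continuity and quadratic growth follow by substituting $\pi_t$, and partial minimization preserves convexity. This completes the induction.

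The trajectory is $z_t=\pi_t(x_{t-1};e_{<t},a_{\ge t},\rho)$, which has the stated regularity. The outputs $u_{>b}$ are a $C^1$ function of $(x_b,e,a_{>b},\rho)$. Hence
\[
\frac{\partial u_{>b}}{\partial a_{\le b}}=\frac{\partial u_{>b}}{\partial x_b}\,\frac{\partial x_b}{\partial a_{\le b}},
\]
and this product has rank at most $n$. \qed

\subsection{Proof of Lemma \ref{lem:identity}}

For now, treat $a$ and $\theta\in(0,1)$ as parameters. Expectations are over $e\sim N(a,\theta I)$, whose density we denote by $p$. Writing $\partial_i=\partial/\partial a_i$, we have
\[
\partial_ip=S_ip\quad\text{with}\quad S_i=\frac{e_i-a_i}\theta,\qquad\partial_\theta p=\frac12\sum_i\partial_i^2p .
\]
By Lemma \ref{lem:rank}, every integrand below is a Gaussian density times a function of polynomial growth, locally uniformly in the parameters. This justifies differentiating under the integral sign.

Call $\zeta(e)$ a \emph{test direction} if it is adapted and has polynomial growth. Optimality of $z$ implies that
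\begin{equation}\label{eq:foc}
\ex\ip{\nabla_zC}\zeta=0\qquad\text{for every test direction }\zeta .
\end{equation}
The derivatives $\zeta^i$, $\partial_\theta z$ and $\eta^i=\partial z/\partial e_i$ are test directions.

\emph{Step 1: the optimal cost.} Let $v(a,\theta)=\int C(z,e)\,p\,de$. By \eqref{eq:foc}, $\partial_\theta v=\int C\,\partial_\theta p\,de$ and $\partial_iv=\int C\,\partial_ip\,de$. Differentiating the latter again gives
\[
\partial_i^2v=\int C\,\partial_i^2p\,de+\ex\big[S_i\ip{\nabla_zC}{\zeta^i}\big].
\]
Next differentiate \eqref{eq:foc} in $a_i$, keeping $\zeta$ fixed as a function of $e$. This gives
\begin{equation}\label{eq:dfoc}
\ex\ip{H\zeta^i}\zeta=-\ex\big[S_i\ip{\nabla_zC}\zeta\big]
\end{equation}
for every test direction. Taking $\zeta=\zeta^i$ and combining these formulas,
\begin{equation}\label{eq:heat}
\partial_\theta v-\frac12\sum_i\partial_i^2v=\frac12\sum_i\ex\ip{H\zeta^i}{\zeta^i}.
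\end{equation}

\emph{Step 2: the second identity.} Let $s$ be the round containing coordinate $i$. Then $\eta^i_t=0$ for $t\le s$, and $S_i$ is known in every round $t>s$. So $S_i\eta^i$ is a test direction. By \eqref{eq:foc}, and by \eqref{eq:dfoc} with $\zeta=\eta^i$,
\[
\ex\ip{H\zeta^i}{\eta^i}=0 .
\]
Now substitute $e=a+\sqrt\theta g$ in \eqref{eq:foc} and differentiate in $a_i$, this time keeping $\zeta$ fixed as a function of $g$. The result is
\[
\ex\ip{H(\zeta^i+\eta^i)+\partial_{e_i}\nabla_zC}{\zeta}=0 .
\]
Taking $\zeta=\zeta^i$ proves the second identity for each $a$, and hence on average over $a$.

\emph{Step 3: integration.} Let $\phi(\theta)$ be the average of $v(a,\theta)$ over $a\sim N(0,(1-\theta)I)$. The $\theta$-derivative of this density is $-\frac12$ times its Laplacian. Integrating by parts twice shows that $\phi'(\theta)$ is the average of \eqref{eq:heat}. By \eqref{eq:interp}, Lemma \ref{lem:rank} and dominated convergence, $\phi$ is continuous on $[0,1]$. Finally, $\phi(1)$ is the optimal online cost and $\phi(0)=\ex\,\cost(OPT)$, so $\Delta(\mathcal I)=\int_0^1\phi'(\theta)\,d\theta$. \qed

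\subsection{Proof of Theorem \ref{thm:soco}}

The upper bound follows from Theorem \ref{thm:main}. Taking $d_t=0$ gives $\Delta=\frac12\sum_t\|F_{tt}\|^2$. By \eqref{eq:diag}, it remains to find instances with $\Delta\ge\En(F^\circ)/16-o(1)$.

\emph{Step 1: subspaces.} Take a strictly lower triangular maximizer for $\En(F^\circ)$. Label each round ``row'' or ``column'' by a fair coin, and keep block $(t,s)$ only if $t$ is a row and $s$ is a column. Each block survives with probability $1/4$, so some outcome $G$ satisfies
\begin{equation}\label{eq:thin}
\ip FG-\tfrac12\|G\|^2\ge\tfrac14\En(F^\circ).
\end{equation}
This $G$ has order at most $n$. For each $b$, either its row $b$ or its column $b$ vanishes. Hence $\rank G_{\ge b,\le b}\le n$.

Let $O_b$ be a matrix with $n$ columns that span the column space of $G_{\ge b,\le b}$. There are matrices $C_b,Q_b\in\R^{n\times n}$ and $B_b$ with
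\[
O_b=\begin{pmatrix}C_b\\O_{b+1}Q_b\end{pmatrix},\qquad G_b=O_bB_b .
\]
Perturb each $C_b$ to be invertible, and redefine $O_b$ and $G$ by these equations. The loss in \eqref{eq:thin} can be made arbitrarily small.

Let $\mathcal N_b\subset\R^{nT}$ be the range of $O_b$, padded with zeros, and let $\Pi_b$ be the orthogonal projection onto it. Set $\mathcal N_0=\{0\}$. For each state $x_b$ there is a unique $\xi_b\in\mathcal N_b$ whose block in round $b$ is $x_b$. Let $A_b:\mathcal N_{b-1}\to\mathcal N_b$ erase round $b-1$. Then
\[
\|\xi_{b-1}\|^2-\|A_b\xi_{b-1}\|^2=\|x_{b-1}\|^2 .
\]
So $A_b$ is a strict contraction, and $D_b=I-A_bA_b^*$ is positive definite on $\mathcal N_b$. Put $v_b=\xi_b-A_b\xi_{b-1}$. Choosing $x_b$ in round $b$ is equivalent to choosing $v_b\in\mathcal N_b$, and $x=\sum_bv_b$.

\emph{Step 2: switching costs.} Define
\[
2d_b=4\ip{v_b}{D_b^{-1}v_b}-\|x_{b-1}\|^2+2\|\xi_{b-1}\|^2-2\|\xi_b\|^2+\mathbf 1\{b=T\}\|x_T\|^2 .
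\]
In singular vector bases for $A_b$, the first four terms split into scalar forms
\[
\Big(\frac4{1-\alpha^2}-2\Big)v^2-4\alpha v\xi+(1-\alpha^2)\xi^2,\qquad0\le\alpha<1 .
\]
These are nonnegative, because $2+2\alpha^2\ge4\alpha^2$. Since $\|\xi_T\|=\|x_T\|$, the total cost telescopes to
\[
\tfrac12\|y\|^2+\sum_b\Big(2\ip{v_b}{D_b^{-1}v_b}-\ip y{v_b}\Big).
\]

\emph{Step 3: the price.} The problem now separates over $b$. The offline choice is $v_b=\frac14D_b\Pi_by$, and the best online choice is its conditional expectation given $e_{<b}$. Thus
\[
\Delta=\tfrac18\sum_b\sum_{s\ge b}\|D_b^{1/2}\Pi_bF_s\|^2 .
\]
For $s\ge b$, the columns of $F_s$ vanish in round $b-1$, so $A_b^*\Pi_bF_s=\Pi_{b-1}F_s$. The summand is therefore $\|\Pi_bF_s\|^2-\|\Pi_{b-1}F_s\|^2$. Summing over $b$, and using that the columns of $G_s$ lie in $\mathcal N_s$,
\[
\Delta=\tfrac18\sum_s\|\Pi_sF_s\|^2\ge\tfrac14\Big(\ip FG-\tfrac12\|G\|^2\Big).
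\]
Now apply \eqref{eq:thin}. \qed

\subsection{Proof of Theorem \ref{thm:bwc}}

Let $OPT_I$ be the offline optimal cost of the rounds in $I$, between the endpoints that BWC chose for $I$. For an internal node with children $I'$ and $I''$, define
\[
\ell_I=OPT_{I'}+OPT_{I''}-OPT_I=\Phi_I(x_b,y)-\min_x\Phi_I(x,y).
\]
For a leaf, let $\ell_I$ be the cost that BWC pays in that round minus $OPT_I$. These losses telescope:
\[
\cost(BWC)-\cost(OPT)=\sum_I\ell_I .
\]

Fix an internal node $I=(l,r]$ and condition on $e_{\le l}$. The endpoints are then fixed, and $y_I$ is a constant plus $F_{II}e_I$. Consider the following two-round problem. In the first round, a state $x$ is chosen at no cost. Then all of $e_I$ is revealed. In the second round the output is $u_I$ and the hitting cost is $\sum_{t\in I}c_t$. The switching cost is the minimum of $\sum_{t\in I}d_t$ over the remaining states, subject to $x_b=x$. It is convex, and it is lower semicontinuous because $d_t\ge\varepsilon\|z_t\|^2$.

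This problem satisfies (A1) and (A2), has state dimension $n$, and has price of noise $\ex[\ell_I\mid e_{\le l}]$. Its noise matrix has one nonzero block, $F_{II}$, which lies below the diagonal. Theorem \ref{thm:main} and \eqref{eq:ey} give
\[
\ex[\ell_I\mid e_{\le l}]\le\tfrac12\|F_{II}\|_{(n)}^2 .
\]
For a leaf $\{t\}$, Theorem \ref{thm:main} with one round gives $\ex[\ell_I\mid e_{<t}]\le\frac12\|F_{tt}\|^2$. This proves the bound \eqref{eq:M}.

A balanced tree has internal nodes on $\lceil\log_2T\rceil$ levels. Each level contributes at most $\En(F)$ by Lemma \ref{lem:basic}(a), and so do the leaves by \eqref{eq:diag}. \qed

\subsection{Proof of Theorem \ref{thm:limits}}

For (a) and (b), take $\hat y=0$ and use one coordinate of the state. In round 1 the algorithm buys a capacity $x_1\ge0$ at cost $px_1$, where $p>0$. The constraints are $x_t=x_{t-1}$ for $t\ge2$, and $\|u_t\|\le x_t$ for all $t$. Offline, the choice $x_1=\|y\|$ shows that $\cost(OPT)\le p\|y\|$.

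(a) On every initial window, the predicted cost is minimized only by $x_1=0$. A certainty equivalent algorithm is therefore left with $u=0$. Its competitive difference is at least $\frac12\|F\|^2-p\|F\|$. Let $p\to0$.

(b) Take $p=1$. Let the coordinates of $e$ be independent, equal to $h$ and $-h$ with probability $1/(2h^2)$ each, and zero otherwise. Then $\ex\|y\|\to0$ as $h\to\infty$, so $\ex\,\cost(OPT)\to0$. Every algorithm pays at least $\frac12\|y\|^2+x_1(1-\sqrt T\|y\|)$, and $x_1$ is independent of $y$. For large $h$, its expected cost is thus at least $\frac12\|F\|^2$.

Conversely, applying Lemma \ref{lem:lip} to trajectories that are nearly optimal for $\hat y$ gives $\Delta\le\frac12\ex\|y-\hat y\|^2=\frac12\|F\|^2$ for every distribution. This is the bound for $OPEN$ from \cite{chen15}.

(c) With window length $v$, AFHC averages $v$ staggered planners. Each planner minimizes the predicted cost over $v$ rounds, follows that plan, and repeats. Take $\hat y_t=ht$, fix $e$, and let $h$ be large. By the optimality conditions, each plan is increasing and equals the predicted targets, except that it is lower by $\beta$ in its last round. In the same way, the offline optimum has $x_t^*=y_t$ for $t<T$.

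Let $w<t<T$. Exactly $\min(v,w)$ planners knew $y_t$ when they planned round $t$, and exactly one planner ends its window there. Hence
\[
x_t-x_t^*=-(1-w/v)_+\,e_{t-w}-\beta/v .
\]
Since $\beta\ge w$, the right side has second moment at least $(1-w/v)_+^2+(w/v)^2\ge\frac12$. By strong convexity, the excess cost is at least $\frac12\|x-x^*\|^2$. Fatou's lemma, as $h\to\infty$, gives the lower bound for AFHC. The bound on $\Delta$ follows from Theorem \ref{thm:main} and Lemma \ref{lem:basic}(c). \qed

\subsection{Proof of Corollary \ref{cor:law}}

After observing $e_s$, the algorithm draws $g_s$ from its conditional law under the coupling. It runs a nearly optimal policy for the targets $\tilde y=\hat y+\sum_sF_s\varphi(g_s)$. By Theorem \ref{thm:upper} and Lemma \ref{lem:basic}(b), the price of noise for $\tilde y$ is at most $\lambda^2\En(F)$. The differences $e_s-\varphi(g_s)$ are independent and centered, so $\ex\|y-\tilde y\|^2\le\delta^2\|F\|^2$. Lemma \ref{lem:lip} and Minkowski's inequality give the stated bound.

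Every distribution on $\R^q$ is a measurable image of a Gaussian, and smooth compactly supported maps are dense in Gaussian $L^2$. After centering, we obtain a suitable $\varphi$ for every $\delta>0$. With exact lookahead $w$, it follows that
\[
\sqrt{\Delta(\mathcal I)/T}\le\lambda\gamma\sqrt{n/(2w)}+\delta\gamma\sqrt{q/2}.
\]
Let $w\to\infty$ and then $\delta\to0$. \qed

\section{Proofs for Section \ref{sec:conc}}\label{app:conc}

\subsection{Proof of Lemma \ref{lem:lip}}

Let $z$ and $z'$ be feasible, and write $r=r(z,y)$ and $r'=r(z',y)$. The trajectory $\alpha z+(1-\alpha)z'$ has nonnegative excess cost, so
\[
\tfrac12\alpha(1-\alpha)\|u-u'\|^2\le\alpha r+(1-\alpha)r',\qquad0<\alpha<1 .
\]
Optimizing over $\alpha$ gives $\|u-u'\|\le\sqrt{2r}+\sqrt{2r'}$.

Now move the targets to $\tilde y$, with $\|\tilde y-y\|=\delta$. The cost of $z$ minus the cost of $z'$ becomes at most
\[
r-r'+\delta\|u-u'\|\le r+\delta\sqrt{2r}+\tfrac12\delta^2=\tfrac12\big(\sqrt{2r}+\delta\big)^2 .
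\]
Taking the supremum over $z'$ gives $\sqrt{2r(z,\tilde y)}\le\sqrt{2r(z,y)}+\delta$. \qed

\end{document}
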